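# Collaborative Learning beyond Clusters: Optimal Speedup from Gradient Alignment and the Independence Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaboration should let a client learn faster than it can alone. The convergence theorem for CoBo, a method that selects collaborators by gradient alignment, assumes that clients form clusters and gives only the rate of local SGD. We determine the optimal speedup under its alignment condition, and we remove the cluster assumption. Suppose that among any $K+1$ of the $n$ clients, some two have alignment at least $\alpha$. With one stochastic gradient per client per round, the minimax average squared gradient norm after a large number $T$ of rounds is
$$\sqrt{\frac{L\Delta\sigma^2}{\max\{1,\ \alpha^2n/K\}\;T}},$$
up to a factor $O(\log^2 n)$. One polynomial-time algorithm attains this rate without knowing $\alpha$, $K$ or the aligned pairs. It attains the corresponding rate on every subset of clients at once. For separated clusters we remove the logarithm and obtain exact consensus. The lower bound holds for all randomized algorithms.

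## 1 Introduction

Consider $n$ clients, where client $i$ wants a stationary point of its own smooth non-convex loss $f_i:\mathbb R^d\to\mathbb R$. In every round each client computes one stochastic gradient and communicates with the others. Alone, a client reaches a squared gradient norm of order $\sqrt{L\Delta\sigma^2/T}$ in $T$ rounds. Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the noise variance. A *speedup* of $c$ replaces $T$ by $cT$ in this rate.

Hashemi, He and Jaggi [1] call two clients collaborative if
$$\|\nabla f_i(x)-\nabla f_j(x)\|\le M\,\|\nabla f_i(x)+\nabla f_j(x)\|\qquad\text{for all }x. \tag{1}$$
Their main theorem and its corollary bound the average squared gradient norm of CoBo on a cluster by $4\sqrt{L\Delta\sigma^2/T}$, and its consensus distance by $O(T^{-1/2})$. The gradient bound has no speedup. The theorem requires $M^2<1/5$ and a partition into clusters. A further hypothesis forces gradients from different clusters to have non-positive inner product everywhere, and the proof selects collaborators with exact gradients.

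Other analyses obtain a speedup by having all clients evaluate gradients at the model of one target [2, 3, 4]. Serving every client in this way costs $n$ gradients per client per round. With that budget, local mini-batch SGD already has speedup $n$.

In this paper we keep the budget at one gradient per client per round, including all gradients spent on selection. Put $\alpha=(1-M^2)/(1+M^2)$. Our contributions are the following.

- We show that any set $\mathcal C$ of clients gains a speedup of $\alpha^2|\mathcal C|/K$, up to logarithms, where $K$ is the independence number of its collaboration graph (Theorem 1). This can be nearly $n$ even when the largest cluster has $O(\log n)$ members.
- For the clusters of [1] and every $M<1$, we obtain exact consensus and speedup $\alpha^2|\mathcal C|$ without logarithms, after a transient period (Corollary 2).
- We prove a matching lower bound for every $\alpha$ and $K$ (Theorem 3). In particular, a cluster of size $c$ gains more than a constant factor in the worst case exactly when $1-M\gg c^{-1/2}$.

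## 2 Problem formulation

In each round, each client may query one stochastic gradient of its own loss, at any point. These queries are the only access to the losses, and communication between rounds is unrestricted. After $T$ rounds, client $i$ outputs a model $\hat x_i$.

For $\alpha\in(0,1]$, clients $i$ and $j$ are **$\alpha$-aligned** if
$$\langle\nabla f_i(x),\nabla f_j(x)\rangle\ge\frac\alpha2\left(\|\nabla f_i(x)\|^2+\|\nabla f_j(x)\|^2\right)\qquad\text{for all }x. \tag{2}$$
Squaring (1) shows that (2) is the same condition with $M=M_\alpha:=\sqrt{(1-\alpha)/(1+\alpha)}$. The range $M^2<1/5$ is $\alpha>2/3$. Every client is aligned with itself. We measure violations of (1) by
$$V_\alpha(a,b)=\|a-b\|-M_\alpha\|a+b\|.$$

As in [1], we alternate between two problems.

**Outer problem: training the leaders' models.** Only a few random clients, the *leaders*, hold a model. Every other client works for one leader at a time, and leaves with a copy of that model when its own gradient there is small. A client that remains busy for a whole phase takes part in the next draw of leaders.

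**Inner problem: removing harmful pairs.** A weight $w_{ij}\in\{0,1\}$ records whether $j$ may work for leader $i$. It is set to zero when the pair visibly violates (1). The test uses a random batch size, so that its chance of detecting a violation grows with the harm the violation can cause.

**Remark (CoBo itself can stall).** Some change of algorithm is needed. Take six singleton clusters with $f_i(x)=\frac12\|x-\mu_i\|^2$, where the $\mu_i$ form a regular hexagon on the unit circle. Run CoBo from $0$ with exact gradients and all pairs updated. Use a penalty $\rho\ge\sqrt3$, as [1] prescribes, and a step size $\eta\le1/(1+6\rho)$.

By symmetry $x_i^t=r_t\mu_i$. While adjacent vertices have weight one,
$$r_{t+1}=(1-\eta-\eta\rho\nu_t)r_t+\eta\quad\text{for some }\nu_t\in[1,6],$$
so $0\le r_t\le1/(1+\rho)$. The gradients of adjacent clients at their midpoint then have inner product $\frac34(1-r_t)^2-\frac14>0$, so their weight stays one. Hence $\|\nabla f_i(x_i^t)\|>0.6$ for all $t$.

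### 2.1 Algorithm

We use the median-of-means rule of Nemirovski and Yudin (see [9]). A **robust estimate with batch size $m$** draws $k$ independent means of $m$ stochastic gradients each. It returns the mean around which the smallest ball contains more than $k/2$ of the means. Write $r_m=12\sigma/\sqrt m$.

The inputs are $x^0,L,\Delta,\sigma,T$. Set
$$\lambda=\lceil\log_2(2n)\rceil,\quad k=\lceil\log_2(4nT)\rceil,\quad B=\Big\lfloor\frac{T}{16\lambda^3k^2}\Big\rfloor,\quad \varepsilon_0^2=\frac{4L\Delta}T+4\sqrt{\frac{L\Delta\sigma^2}T}.$$
For a trial pair $(\alpha,\varepsilon)$, set
$$D=\Big(\frac{288\sigma}{\alpha}\Big)^2,\qquad \eta=\frac\alpha L\min\Big\{\frac1{4n},\frac{k^2\varepsilon^2}{32\sigma^2}\Big\},$$
$$W=\frac{64}{\alpha\varepsilon^2}\Big(\frac\Delta\eta+n(4D+\varepsilon^2)\Big),\qquad p=\min\Big\{1,\frac B{4W}\Big\}.$$

**Algorithm 1.**

1. If $B\ge1$, call Run$(2^{-a},\varepsilon_s)$ for all integers $0\le a,s<\lambda$, where $\varepsilon_s^2=2^{-s}\varepsilon_0^2$.
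2. Each client runs local SGD from $x^0$ for $\lceil T/2\rceil$ rounds, tuned as in (5) below.
3. Each client outputs its stored model with the smallest label $\varepsilon$. If it stored none, it outputs its local SGD model.

**Procedure Run$(\alpha,\varepsilon)$.** Start with the active set $A=[n]$ and perform $\lambda$ phases. At the start of a phase, each active client becomes a leader independently with probability $p$. Each leader $i$ sets $x_i=x^0$ and $w_{ij}=1$ for all $j\in A$. It remains a leader until the phase ends, even if it leaves $A$.

A phase repeats the following step $B$ times. It ends early if a step would take it beyond $8k^2B$ rounds.

- **Teams.** An active leader joins its own team. Every other $j\in A$ joins the team $S_i$ of the first leader $i$ with $w_{ij}=1$. If there is no such leader, $j$ is *dropped* from $A$.
- **Client selection.** Draw a common $m\in\{1,2,4,\dots,2^k\}$ with $\Pr(m\ge2^l)=2^{-l}$ for $0\le l\le k$. Each $j\in S_i\cup\{i\}$ forms one robust estimate $h_j$ of $\nabla f_j(x_i)$ with batch size $m$. Then, for each $j\in S_i$:
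  - if $\|h_j\|+r_m\le\varepsilon$, then $j$ is *certified*: it stores $x_i$ with label $\varepsilon$ and leaves $A$;
  - otherwise, if $V_\alpha(h_i,h_j)>4r_m$, then $j$ is *cut*: set $w_{ij}=0$.
- **Model training.** Let $S_i'$ be the members of $S_i$ that were neither certified nor cut. Each computes a mean $\hat g_j$ of $k^2$ fresh stochastic gradients at $x_i$. Update $x_i\leftarrow x_i-\eta\sum_{j\in S_i'}\hat g_j$.

In one step each client queries at most one point. A step therefore takes $km+k^2$ rounds and sends $O(n)$ vectors. All calls to Run together take at most $8\lambda^3k^2B\le\lfloor T/2\rfloor$ rounds, so Algorithm 1 respects the budget.

## 3 Theoretical results

The first three assumptions apply to all clients, with $L,\sigma,\Delta>0$.

**(A1) Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.

**(A2) Noise.** Each query uses a fresh independent sample and returns an unbiased gradient estimate with variance at most $\sigma^2$.

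**(A3) Initial gap.** $f_i(x^0)-\inf f_i\le\Delta$.

The next assumption concerns only the set $\mathcal C\subseteq[n]$ on which we measure the error.

**(A4) Collaborativeness with parameters $(\alpha,K)$.** Among any $K+1$ distinct clients of $\mathcal C$, some two are $\alpha$-aligned. Here $1\le K\le|\mathcal C|$.

Equivalently, the graph of $\alpha$-aligned pairs in $\mathcal C$ has independence number at most $K$. A *cluster*, meaning a set of pairwise aligned clients, has $K=1$. A union of $K$ clusters satisfies (A4), but the converse is far from true.

**Example.** Fix any graph on $[n]$. For each non-edge $e=\{a,b\}$, introduce a block $x_e\in\mathbb R^2$. Let $f_i(x)=\frac12\sum_e x_e^\top A_{i,e}x_e$, where
$$A_{a,e}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad A_{b,e}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad A_{i,e}=I\quad(i\notin e).$$
The first two matrices satisfy $A^2+I=3A$, so adjacent clients are $\frac23$-aligned. The endpoints of a non-edge $e$ have orthogonal nonzero gradients when $x_e=(1,0)$ and the other blocks vanish. They are therefore not aligned for any $\alpha>0$.

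For $n\ge3$, Erdős's Ramsey bound [17] gives a graph whose cliques and independent sets all have at most $2\log_2n$ vertices. Every cluster then has logarithmic size, while $[n]$ satisfies (A4) with $n/K\ge n/(2\log_2n)$.

**Theorem 1.** *Assume (A1)–(A3). The outputs of Algorithm 1 satisfy $\mathbb E\|\nabla f_i(\hat x_i)\|^2\le5\varepsilon_0^2$ for every $i$. Moreover, for every $\mathcal C,\alpha,K$ satisfying (A4), with $c=|\mathcal C|/K$,*
$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathbb E\|\nabla f_i(\hat x_i)\|^2\le\mathcal E(T):=C_0\left(\frac{\lambda^2}{\alpha}\sqrt{\frac{L\Delta\sigma^2}{cT}}+\frac{\lambda^5k^2}{\alpha^3}\cdot\frac{n(L\Delta+\sigma^2)}{cT}\right), \tag{3}$$
*where $C_0$ is an absolute constant.*

The same outputs satisfy (3) on all sets, including overlapping sets with different values of $\alpha$. No relation between $\mathcal C$ and the other clients is assumed. The first term dominates once $T$ exceeds a threshold polynomial in $n$, $1/\alpha$, $L\Delta/\sigma^2$ and $\sigma^2/(L\Delta)$.

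For consensus we return to the cluster model of [1], without its hypothesis on inner products across clusters.

**(A5) Separated cluster.** The $c$ clients of $\mathcal C$ are pairwise $\alpha$-aligned. For some $\zeta>0$, we have $\|\nabla f_j(x)\|^2+\|\nabla f_l(x)\|^2\ge\zeta^2$ for all $x$, all $j\in\mathcal C$ and all $l\notin\mathcal C$.

**Corollary 2.** *Assume (A1)–(A3) and (A5). Let $\delta\in(0,1)$ and $q=\lceil2\log_2(4n^2/\delta)\rceil$. Suppose that*
$$\Big\lfloor\frac T{4nq^2}\Big\rfloor\ge\Big(\frac{288\sigma}{\alpha\zeta}\Big)^2\qquad\text{and}\qquad\mathcal E\Big(\Big\lfloor\frac T{4q}\Big\rfloor\Big)\le\frac{\alpha^4\zeta^2}{128}.$$
*There is a $T$-round algorithm, given $\alpha$ and $\delta$ but not $\mathcal C$, $c$ or $\zeta$, with the following property. On an event $\mathcal G$ of probability at least $1-\delta$, all clients of $\mathcal C$ output the same model $\hat x$, and*
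$$\frac1c\sum_{i\in\mathcal C}\mathbb E\big[\|\nabla f_i(\hat x)\|^2\,\big|\,\mathcal G\big]\le\frac4\alpha\left(\sqrt{\frac{L\Delta\sigma^2}{cT}}+\frac{L\Delta}T\right). \tag{4}$$

By convexity of the squared norm, (4) also bounds the average over pairs of $\|\frac12\nabla(f_i+f_j)(\hat x)\|^2$, which is the quantity in the main theorem of [1]. For $M^2<1/5$, the leading term is at most $6\sqrt{L\Delta\sigma^2/(cT)}$, and the consensus distance is zero.

For constant $\alpha$, the conditions on $T$ hold after $\tilde O\big(n+L\Delta\sigma^2/(c\zeta^4)+n(L\Delta+\sigma^2)/\zeta^2\big)$ rounds. Under the extra hypothesis and exact selection gradients used in [1], the sign of $V_\alpha$ at $x^0$ already identifies the clusters, and (4) holds for every $T$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $n=Kc$ for positive integers $K$ and $c$, let $\alpha\in(0,1]$, and let $T\ge576\sigma^2/(L\Delta)$. In sufficiently high dimension, every randomized $T$-round algorithm has an instance satisfying (A1)–(A3), made of $K$ known $\alpha$-aligned clusters of size $c$, on which*
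$$\frac1n\sum_{i=1}^n\mathbb E\|\nabla f_i(\hat x_i)\|^2\ge c_0\sqrt{\frac{L\Delta\sigma^2}{\max\{1,\alpha^2c\}\,T}}.$$

Theorems 1 and 3 give the minimax rate stated in the abstract. With $K=1$, Theorem 3 shows that the better of (4) and local SGD is optimal up to a constant for large $T$. Since (1) weakens as $M$ grows, it also shows that $M\ge1$ permits no worst-case speedup.

## 4 Related Work

**Personalized learning with clusters.** Ghosh et al. [7] analyze strongly convex losses with a warm start. Werner et al. [2] treat non-convex losses and separated clusters, with every client evaluating a gradient at every model. Their cheaper momentum variant assumes that, in every round, momenta are i.i.d. within clusters and have separated means across clusters. We take condition (1), assumption (A5) and the alternation between selection and training from [1].

**Client selection for a target.** Chayti et al. [5] and Even et al. [6] choose weights from known dissimilarities, and [6] proves lower bounds in terms of additive bias. Chayti et al. observe that multiplicative dissimilarity weakens their bound for weighted averaging. Theorem 3 quantifies such a loss for all algorithms.

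Philippenko et al. [3] point out the missing speedup in [1]. They obtain one without clusters, using weights defined through true gradients and evaluating all clients at the target's model. Kiselman and Levy [4] learn weights online for a single target, assuming bounded gradients and constant biases in their main theorem. Theorem 1 differs in that all clients are served at once from a shared budget.

**Tools from other problems.** Permanent removal of workers and random checks appear in Byzantine optimization [11, 12], as do geometrically distributed batch sizes [10]. Halving the set of unserved clients is an idea from collaborative PAC learning [13]. Independence numbers replace clique covers in bandits with side observations [14].

Our lower bound builds on the chains of Carmon et al. [15] and on the Bernoulli oracle and smooth progress gate of Arjevani et al. [16]. The new step couples one shared chain with $c$ private chains so that (2) holds everywhere, while no client can advance another's private chain.

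## 5 Conclusions

Under gradient alignment, the worst-case value of collaboration is $\max\{1,\alpha^2n/K\}$, where $K$ bounds the independence number of the collaboration graph. Up to logarithms, this speedup is attainable with an unknown graph and one stochastic gradient per client per round.

**Limitations.** The upper bounds concern new algorithms, which need $L$, $\sigma$, $\Delta$ and synchronous rounds. As in [1], the speedup is measured on averages over clients. We do not claim that the logarithms, the $1/T$ term in (3) or the transient period in Corollary 2 are optimal. Theorem 3 is a worst case over graphs with a given independence number, and particular graphs may allow more. We report no experiments.

## References

[1] D. Hashemi, L. He, M. Jaggi. CoBo: Collaborative learning via bilevel optimization. NeurIPS 2024.

[2] M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably personalized and robust federated learning. arXiv:2306.08393.

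[3] C. Philippenko, B. Le Bars, K. Scaman, L. Massoulié. Adaptive collaboration for online personalized distributed learning with heterogeneous clients. arXiv:2507.06844.

[4] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-aware client weighting for selfish personalized learning. arXiv:2606.29322.

[5] E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, M. Jaggi. Linear speedup in personalized collaborative learning. arXiv:2111.05968.

[6] M. Even, L. Massoulié, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097.

[7] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS 2020.

[8] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[9] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

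[10] R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. arXiv:2402.02951.

[11] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. arXiv:1803.08917.

[12] E. Gorbunov, A. Borzunov, M. Diskin, M. Ryabinin. Secure distributed training at scale. arXiv:2106.11257.

[13] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS 2017.

[14] S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. NeurIPS 2011.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[17] N. Alon, J. Spencer. The Probabilistic Method. Wiley, 4th edition, 2016.

## Appendix A: Theory

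We use two standard facts.

*SGD* [8]. Let $f$ be $L$-smooth with initial gap at most $\Delta$ and gradient variance at most $s^2$. Run $T'=\lceil T/2\rceil$ steps of size $\eta'=\min\{1/L,\sqrt{2\Delta/(Ls^2T')}\}$. A uniformly random query point $\hat x$ satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\eta'T'}+L\eta's^2\le\frac{4L\Delta}T+4\sqrt{\frac{L\Delta s^2}T}. \tag{5}$$

*Caro–Wei inequality* [17]. In any finite graph, $\sum_v1/(1+\deg v)$ is at most the independence number.

**Lemma 1.**

*(a) A robust estimate $h$ of a gradient $g$ satisfies $\Pr(\|h-g\|>ur_m)\le(2u)^{-k}$ for all $u\ge1$.*

*(b) Moving each argument of $V_\alpha$ by at most $r$ changes its value by at most $4r$.*

*(c) If $Q=\|a\|^2+\|b\|^2$ and $\langle a,b\rangle<\alpha Q/4$, then $V_\alpha(a,b)>\alpha\sqrt Q/3$.*

*Proof.* (a) Call a batch mean good if it lies within $r=ur_m/3$ of $g$. By Chebyshev's inequality, each mean is bad with probability at most $(4u)^{-2}$. So at least half are bad with probability at most $2^k(4u)^{-k}$. Otherwise, the ball of radius $2r$ around any good mean contains a majority. The selected ball then has radius at most $2r$ and contains a good mean, so $\|h-g\|\le3r$.

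(b) Use the triangle inequality and $M_\alpha\le1$.

(c) Write $M=M_\alpha$. Then
$$\|a-b\|^2-M^2\|a+b\|^2=(1+M^2)(\alpha Q-2\langle a,b\rangle)>(1+M^2)\alpha Q/2.$$
Divide by $\|a-b\|+M\|a+b\|\le\sqrt{2(1+M^2)Q}$ and use $2\sqrt2<3$. ∎

The next lemma bounds the total work that one leader can absorb, whoever works for it.

**Lemma 2.** *Suppose $4D/\varepsilon^2\le2^k$. Run a phase for all $B$ steps, ignoring its round limit, and let $S_i^t$ be the team of leader $i$ in step $t$. Conditionally on the past and on the set of leaders, $\mathbb E\sum_{t=1}^B|S_i^t|\le W$.*

### A.1 Proof of Lemma 2

Let $\gamma=\alpha\varepsilon^2/64$ and $R=4D+\varepsilon^2$. Say that a client is *removed* when it is certified or cut in the team of $i$. This happens at most once per client, so
$$\Phi=\frac{f_i(x_i)-\inf f_i}{\eta}+R\,(n-\text{number of removals so far})$$
is nonnegative. Initially $\Phi\le\gamma W$. It suffices to show that each step decreases $\Phi$ by at least $\gamma|S_i|$ in conditional expectation.

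Condition on the history up to the formation of the teams, and write $g_j=\nabla f_j(x_i)$. Given also $S_i'$, assumptions (A1) and (A2) bound the expected change in $f_i(x_i)/\eta$ by
$$-\sum_{j\in S_i'}\langle g_i,g_j\rangle+\frac{L\eta}2\sum_{j\in S_i'}\Big(n\|g_j\|^2+\frac{\sigma^2}{k^2}\Big)\le\sum_{j\in S_i'}\psi_j,$$
where $\psi_j=-\langle g_i,g_j\rangle+\frac\alpha8\|g_j\|^2+\gamma$.

Let $\pi_j$ be the probability that $j\in S_i$ is removed in this step. The expected change in $\Phi$ is at most $\sum_{j\in S_i}[(1-\pi_j)\psi_j-\pi_jR]$. Each summand is at most $-\gamma$ provided that
$$(1-\pi_j)(\psi_j+\gamma)\le\pi_j(R-\gamma). \tag{6}$$

To prove (6), put $Q=\|g_i\|^2+\|g_j\|^2$. We have $R-\gamma\ge4D+\varepsilon^2/2$ and $\psi_j+\gamma\le\frac58Q+\frac{\varepsilon^2}{32}$. Also,
$$\Pr(m\ge v)\ge\min\{1,1/(2v)\}\qquad\text{for }0<v\le2^k.$$

**Case 1: $Q\ge\varepsilon^2/4$ and $\langle g_i,g_j\rangle\ge\alpha Q/4$.** Then $\psi_j+\gamma\le-\alpha Q/8+\alpha\varepsilon^2/32\le0$, and (6) holds.

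**Case 2: $Q\ge\varepsilon^2/4$ and $\langle g_i,g_j\rangle<\alpha Q/4$.** Here $\psi_j+\gamma\le Q$. Suppose $m\ge D/Q$, and let $u=\sqrt{mQ/D}\ge1$, so that $ur_m=\alpha\sqrt Q/24$. If both estimates have error at most $ur_m$, Lemma 1 gives
$$V_\alpha(h_i,h_j)>8ur_m-4ur_m\ge4r_m,$$
and $j$ is removed. Given such an $m$, client $j$ therefore stays with probability at most $2(2u)^{-k}\le D/(2mQ)\le\frac12$.

If $Q\le D$, this gives $\pi_j\ge Q/(4D)$, so $(1-\pi_j)Q\le4D\pi_j$. If $Q>D$, every $m$ qualifies, so $(1-\pi_j)Q\le D/2\le D\pi_j$. Both imply (6).

**Case 3: $Q<\varepsilon^2/4$.** Here $\psi_j+\gamma\le\varepsilon^2/4$ and $\|g_j\|\le\varepsilon/2$. If $m\ge D/\varepsilon^2$, then $r_m\le\varepsilon/4$, and $j$ is certified whenever its error is at most $r_m$. Hence $\pi_j\ge\frac12\min\{1,\varepsilon^2/(2D)\}$. So $\varepsilon^2/4\le\pi_j\max\{\varepsilon^2/2,D\}$, which implies (6). ∎

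### A.2 Proof of Theorem 1

We first count the clients that one call fails to serve. The bound does not grow with $|\mathcal C|$.

**Lemma 3.** *Let $B\ge1$, and let $\mathcal C$ satisfy (A4) with parameters $(\alpha,K)$. The number $U$ of clients in $\mathcal C$ not certified by Run$(\alpha,\varepsilon)$ satisfies $\mathbb EU\le1+2\lambda KW/B$.*

*Proof.* If $4D/\varepsilon^2>2^k$, then $W\ge nT\ge nB$ and the claim is trivial. Otherwise Lemma 2 applies. Let $A_r$ be the active set at the start of phase $r$. An uncertified client either lies in $A_{\lambda+1}$ or was dropped.

*Clients that remain active.* Since $\mathbb Em=k/2+1\le k$, a full phase takes at most $2k^2B$ rounds in expectation. By Markov's inequality, it ends early with probability at most $1/4$. If it does not end early, every member of $A_{r+1}$ has belonged to a team in all $B$ steps. Lemma 2 gives
$$\mathbb E\big[|A_{r+1}|\,\big|\,A_r\big]\le\frac{|A_r|}4+\frac{p|A_r|W}B\le\frac{|A_r|}2.$$
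Thus $\mathbb E|A_{\lambda+1}|\le n2^{-\lambda}\le1/2$.

*Clients dropped despite an aligned leader.* Such a client was cut by a leader with which it is $\alpha$-aligned. For that pair the true value of $V_\alpha$ is at most zero. By Lemma 1, one test cuts the pair with probability at most $2\cdot2^{-k}$. There are at most $nT$ tests, so the expected number of these cuts is at most $1/2$.

*Clients with no aligned leader.* Given $A_r$, let $d_j$ count the members of $\mathcal C\cap A_r$ that are $\alpha$-aligned with $j$, including $j$ itself. If $p=1$, every active client is a leader. If $p<1$, the expected number of clients in $\mathcal C\cap A_r$ with no aligned leader is at most
$$\sum_{j\in\mathcal C\cap A_r}(1-p)^{d_j}\le\frac1{2p}\sum_{j\in\mathcal C\cap A_r}\frac1{d_j}\le\frac K{2p}=\frac{2KW}B.$$
We used $e^{-x}\le1/(2x)$ and the Caro–Wei inequality on $\mathcal C\cap A_r$. Summing over the $\lambda$ phases proves the lemma. ∎

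**From labels to gradients.** Let $e_j$ be the square of the smallest label stored by client $j$, with $e_j=\varepsilon_0^2$ if it stored none.

Consider a test at which its true gradient norm is $G>2\varepsilon$. Certification requires $r_m\le\varepsilon$ and an estimation error above $G/2$. By Lemma 1(a) with $u=G/(2\varepsilon)$, its conditional probability is at most $(\varepsilon/G)^k$. This test therefore contributes at most $G^2(\varepsilon/G)^k\le4\varepsilon_0^22^{-k}$ to the expected squared gradient norm of the output.

Client $j$ undergoes at most $T$ tests. Its local SGD run is independent of them and has error at most $\varepsilon_0^2$ by (5). Hence
$$\mathbb E\|\nabla f_j(\hat x_j)\|^2\le4\,\mathbb Ee_j+\varepsilon_0^2/n\le5\varepsilon_0^2. \tag{7}$$
This proves the first claim.

**Summing over accuracies.** Note that $\varepsilon_0^2\le6(L\Delta+\sigma^2)$. If $B=0$ or $\alpha<1/n$, then (7) already implies (3) for a large enough $C_0$. Otherwise the grid contains a value in $(\alpha/2,\alpha]$. Assumption (A4) still holds for that value, so at the cost of a constant we may assume that $\alpha$ is on the grid.

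For $\varepsilon\le\varepsilon_0$, the definitions give
$$W=O\Big(\frac{L\Delta\sigma^2}{\alpha^2k^2\varepsilon^4}+\frac{n(L\Delta+\sigma^2)}{\alpha^3\varepsilon^2}\Big),\qquad B\ge\frac T{32\lambda^3k^2}.$$
Let $U_s$ be the count in Lemma 3 for $\varepsilon=\varepsilon_s$. Since $U_s\le|\mathcal C|$,
$$\mathbb EU_s\le1+\min\{|\mathcal C|,X/\varepsilon_s^4\}+Y/\varepsilon_s^2,$$
where
$$X=O\Big(\frac{\lambda^4KL\Delta\sigma^2}{\alpha^2T}\Big),\qquad Y=O\Big(\frac{\lambda^4k^2Kn(L\Delta+\sigma^2)}{\alpha^3T}\Big).$$

We have $e_j=\varepsilon_{\lambda-1}^2+\sum_{s=1}^{\lambda-1}\varepsilon_s^2\,\mathbf 1\{e_j>\varepsilon_s^2\}$ and $\varepsilon_{\lambda-1}^2\le\varepsilon_0^2/n$. Therefore
$$\sum_{j\in\mathcal C}\mathbb Ee_j\le2\varepsilon_0^2+\sum_s\min\Big\{|\mathcal C|\varepsilon_s^2,\frac X{\varepsilon_s^2}\Big\}+\lambda Y\le2\varepsilon_0^2+4\sqrt{|\mathcal C|X}+\lambda Y.$$
The last step sums two geometric series whose largest terms are at most $\sqrt{|\mathcal C|X}$. Insert this in (7) and divide by $|\mathcal C|=cK$. The remaining term $O(\varepsilon_0^2/|\mathcal C|)$ is absorbed by the right side of (3). ∎

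### A.3 Proof of Corollary 2

Let $m=\lfloor T/(4nq^2)\rfloor$, so that $r_m\le\alpha\zeta/24$. The algorithm has three stages, which together take at most $T$ rounds.

1. Run Algorithm 1 independently $q$ times with horizon $\lfloor T/(4q)\rfloor$.
2. At each of the $nq$ outputs, every client forms a robust estimate from $q$ batches of size $m$. Connect clients $j$ and $l$ unless $V_\alpha(h_j,h_l)>4r_m$ at one of these points.
3. Each connected component runs SGD from $x^0$ on its average loss for $\lceil T/2\rceil$ rounds, averaging one gradient per member. Its members output the same random iterate.

Let $\mathcal G$ be the event that all estimates in stage 2 have error at most $r_m$, and that some output $x$ of stage 1 has $\|\nabla f_i(x)\|<\alpha^2\zeta/8$ for some $i\in\mathcal C$. By Theorem 1 and Markov's inequality, each run yields such an output with probability at least $1/2$. With Lemma 1(a), this gives $\Pr(\mathcal G^c)\le(1+n^2q)2^{-q}\le\delta$.

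On $\mathcal G$, all pairs within $\mathcal C$ are connected, by Lemma 1(b). Now take $j\in\mathcal C$ and $l\notin\mathcal C$, and write $g_i,g_j,g_l$ for the gradients at $x$. Condition (2) gives $\|g_j\|\le2\|g_i\|/\alpha<\alpha\zeta/4$. Since $Q=\|g_j\|^2+\|g_l\|^2\ge\zeta^2$, we get $\langle g_j,g_l\rangle<\alpha Q/4$. Lemma 1 yields
$$V_\alpha(h_j,h_l)>\alpha\zeta/3-4r_m\ge4r_m.$$
So $\mathcal C$ is exactly one component.

Stage 3 uses fresh samples, and its gradient estimate for $\bar f=\frac1c\sum_{i\in\mathcal C}f_i$ has variance at most $\sigma^2/c$. Averaging (2) over all pairs gives $\|\nabla\bar f\|^2\ge\frac\alpha c\sum_{i\in\mathcal C}\|\nabla f_i\|^2$. Now (5) implies (4). ∎

### A.4 Proof of Theorem 3

We first build a chain function that splits into two parts. One part reveals no new direction, and the other has a bounded gradient.

Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Psi(s)=\Gamma(4s-1)$ and $\chi(s)=\Gamma(8s-1)$. Given unit vectors $u_1,\dots,u_N\in\mathbb R^{d_0}$ and $z=(z_1,\dots,z_N)\in(\mathbb R^{d_0})^N$, define
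$$\omega_l=\sqrt{1+\|z_l\|^2},\qquad v_l=z_l/\omega_l,\qquad s_l=\langle u_l,v_l\rangle,\qquad s_0=1,\qquad\Sigma_l=\sum_{r\ge l}\chi(s_r).$$
The *chain of length $N$* consists of the functions
$$F=\sum_{l=1}^N\big[\omega_l-\Psi(s_{l-1})(8+4s_l)\big],\qquad G=\sum_{l=1}^N\big[\omega_l-\Psi(s_{l-1})(8+4s_l\Gamma(\Sigma_l))\big],$$
and their difference $J=F-G$.

**Lemma 4.** *There is an absolute constant $\kappa\ge\max\{1,\|\Gamma'\|_\infty\}$ such that the following hold.*

*(a) The functions $F$ and $G$ are at least $-11N$, are at most $N$ at the origin, and have gradient norms at most $\kappa\sqrt N$. Also $|J|\le4$ and $\|\nabla J\|\le\kappa$. All three Hessians have norm at most $\kappa$.*

*(b) If $F(z)>-2N$, then $\|\nabla F(z)\|\ge1/4$.*

*(c) Suppose $s_l\le1/8$ for all $l>a$. Then $F(z)\ge N-12(a+1)$. The value and gradient of $G$ at $z$ do not change if any of the $u_l$ with $l>a$ are replaced by zero. The same holds for $J$ with $l>a+1$.*

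*Proof.* (a) The bounds on the values of $F$ and $G$ follow from $\omega_l\ge1$, $|s_l|\le1$ and $F(0)=G(0)=N-8$.

The first two derivatives of $\omega_l$ and $s_l$ are bounded in operator norm by absolute constants. Each summand of $F$ involves at most two blocks, and each block occurs in at most two summands. This gives the derivative bounds for $F$.

The $l$-th summand of $J$ is $-4\Psi(s_{l-1})s_l(1-\Gamma(\Sigma_l))$. It vanishes with all its derivatives unless $s_{l-1}>1/4$ and $\Sigma_l<1$. The second condition forces $s_r<1/4$ for all $r\ge l$, so at most one $l$ qualifies at any point. The function $\Sigma_l$ is nonnegative and has a block-diagonal Hessian of norm $O(1)$. Hence $\|\nabla\Sigma_l\|^2=O(\Sigma_l)=O(1)$ for that $l$. The product rule gives the bounds for $J$, and those for $G=F-J$ follow.

(b) We have
$$\nabla_{z_l}F=v_l-\frac{b_l}{\omega_l}(u_l-s_lv_l),\qquad b_l=4\Psi(s_{l-1})+\Psi'(s_l)(8+4s_{l+1}),$$
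where the last term is absent for $l=N$.

Suppose some $s_l<1/2$, and take the first such $l$. Then $b_l\ge4$. Dropping the index and using $\|v\|^2=1-\omega^{-2}$,
$$\langle\nabla_{z_l}F,v-u\rangle=1-\omega^{-2}-s+\frac b\omega\big(1-s^2-s\omega^{-2}\big).$$
If $|s|\le1/2$, this is at least $\frac12-\omega^{-2}+\omega^{-1}\ge\frac12$. If $s<-1/2$, it is at least $-s>\frac12$. Since $\|v-u\|\le2$, we get $\|\nabla F\|\ge1/4$.

So $\|\nabla F\|<1/4$ forces $s_l\ge1/2$ and $b_l=4$ for all $l$. Because $\|u_l-s_lv_l\|\le1$, we then have $\frac14>\sqrt{1-\omega_l^{-2}}-4/\omega_l$, which implies $\omega_l<8$. Thus $F\le(8-10)N$.

(c) For $l>a$, the functions $\Psi,\Psi',\chi,\chi'$ vanish both at $s_l$ and at $0$. In both $F$ and $G$, the summands with $l>a+1$ therefore agree with $\omega_l$ to first order. The factor $\Gamma(\Sigma_{a+1})$ vanishes to first order, and the earlier $\Sigma_l$ receive no first-order contribution from indices above $a$. All three claims follow. ∎

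We now construct one cluster of $c$ clients. Let $c_\alpha=\max\{1,\alpha^2c\}$, and let $N\ge24$ be an integer chosen at the end.

**The losses.** Put $N_0=\lceil N/\alpha\rceil$ and $\beta=8\kappa\sqrt\alpha$, so that $64\kappa^2N\le\beta^2N_0\le128\kappa^2N$. Take a shared chain $(F^0,G^0,J^0)$ of length $N_0$ and private chains $(F^j,G^j,J^j)$ of length $N$ for $j\in[c]$. Draw all their vectors $u_l$ independently and uniformly from the standard basis of $\mathbb R^{d_0}$.

The variable is $x=(y,(z^j,t_j)_{j\in[c]})$ with $t_j\in\mathbb R$, and $x^0=0$. With $\theta(s)=\int_0^s\Gamma$, define
$$H(y)=\beta^2F^0(y/\beta),\qquad\phi(y)=\Gamma\Big(1+\frac{H(y)}{\beta^2N_0}\Big),$$
$$P_j=2N\,\theta\Big(\frac{G^j(z^j)-N+t_j}N\Big)+N\,\theta\Big(-\frac{t_j}N\Big),$$
$$q_j=4+J^j(z^j)+\int_{t_j}^\infty\big(1-\Gamma(-t/N)\big)\big(1-\Gamma(t/N-13)\big)\,dt.$$
For $\alpha\le1/4$, set
$$f_i=H+\phi\,q_i+P_i+\alpha\sum_{j\ne i}P_j.$$
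For $\alpha>1/4$, set $f_i=H$ for all $i$ and omit all private terms below.

**Smoothness and gap.** Lemma 4(a) gives the following bounds.

- $P_j\ge0$, $P_j(0)=0$ and $\|\nabla^2P_j\|=O(1)$.
- $0\le q_j\le16N$, $\|\nabla q_j\|^2\le2\kappa^2$ and $\|\nabla^2q_j\|=O(1)$.
- $\|\nabla H\|=O(\sqrt N)$ and $\|\nabla^2H\|\le\kappa$. Hence $\|\nabla\phi\|=O(N^{-1/2})$ and $\|\nabla^2\phi\|=O(1/N)$.

The $P_j$ act on disjoint blocks, so $f_i$ is $O(1)$-smooth, uniformly in $c$ and $\alpha$. Its gap is at most $12\beta^2N_0+16N=O(N)$.

**Alignment.** This is trivial for $\alpha>1/4$. Otherwise fix $i\ne j$. The form $\Lambda(a,b)=2\langle a,b\rangle-\alpha(\|a\|^2+\|b\|^2)$ is additive over blocks, and we evaluate it on $(\nabla f_i,\nabla f_j)$.

- *Block $y$.* The gradients are $\tau_i\nabla H$ and $\tau_j\nabla H$, where $\tau_i=1+\Gamma'(\cdot)q_i/(\beta^2N_0)\in[1,2]$. Since $\tau_i^2+\tau_j^2\le\frac52\tau_i\tau_j$, the contribution is at least $\|\nabla H\|^2$.
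- *Blocks $i$ and $j$.* In block $i$ the gradients are $a=b+\phi\nabla q_i$ and $\alpha b$, where $b=\nabla P_i$. The contribution is at least $-\alpha\|a-b\|^2\ge-2\alpha\kappa^2\phi^2$. Block $j$ is symmetric.
- *Other blocks.* The two gradients coincide, so the contribution is nonnegative.

The total is at least $\|\nabla H\|^2-4\alpha\kappa^2\phi^2$. If $\phi>0$, then $F^0(y/\beta)>-N_0$, and Lemma 4(b) gives $\|\nabla H\|^2\ge\beta^2/16=4\alpha\kappa^2$. So the total is nonnegative everywhere, which is (2).

**Unfinished chains force a large gradient.** We claim that
$$F^0(y/\beta)\ge0\ \text{ and }\ F^i(z^i)\ge0\quad\Longrightarrow\quad\|\nabla f_i(x)\|\ge\frac1{16\kappa}. \tag{8}$$
For $\alpha>1/4$, this follows from $\|\nabla H\|\ge\beta/4\ge1$.

Otherwise $\phi=1$, and block $i$ of $\nabla f_i$ is $\nabla(P_i+q_i)$. Let $\mu=2\Gamma((G^i-N+t_i)/N)$. For $t_i\le13N$, the derivative in $t_i$ equals $\mu-1$. For $t_i>13N$, we have $\mu=2$, and this derivative is at least $1$. So (8) holds if $|\mu-1|\ge1/(16\kappa)$. In the remaining case, Lemma 4 gives
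$$\|\nabla_{z^i}f_i\|=\|\mu\nabla F^i+(1-\mu)\nabla J^i\|\ge\tfrac{15}{64}-\tfrac1{16}\ge\tfrac1{16}.$$

**The oracle.** Let $p_0=\min\{1,N_0/(192cT)\}$ and $p_1=\min\{1,N/(192T)\}$, and write $\tilde J(y)=\beta^2J^0(y/\beta)$. A query by client $i$ draws independent coins $\xi_0\sim\mathrm{Bernoulli}(p_0)$ and $\xi_1\sim\mathrm{Bernoulli}(p_1)$, and returns
$$\nabla f_i+\Big(\frac{\xi_0}{p_0}-1\Big)\nabla_x\tilde J+\Big(\frac{\xi_1}{p_1}-1\Big)\nabla_xJ^i.$$
This estimate is unbiased. Its variance is at most $192\kappa^2T(\beta^2c/N_0+1/N)=O(c_\alpha T/N)$.

Where $F^0(y/\beta)\ge0$, we have $\phi=1$ and $\nabla\phi=0$, so the answer equals
$$\nabla_x\Big[\beta^2G^0(y/\beta)+(q_i-J^i)+P_i+\alpha\sum_{j\ne i}P_j\Big]+\frac{\xi_0}{p_0}\nabla_x\tilde J+\frac{\xi_1}{p_1}\nabla_xJ^i. \tag{9}$$
The bracket depends on the hidden vectors only through $G^0,\dots,G^c$.

**Progress is slow.** Order the queries sequentially, and treat the $c$ outputs as final unanswered queries. Let $a_0$ count the successes of $\xi_0$ so far. Let $a_j$ count the successes of $\xi_1$ in the queries of client $j$. Call a query *blind* if, in every chain $j\in\{0,\dots,c\}$, it has $s_l\le1/8$ for all $l>a_j$.

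Consider a simulated run with the same coins. At each query it updates the counters and then answers by (9), with every vector whose index exceeds its chain's counter replaced by zero. Given the algorithm's randomness, the coins and the vectors used so far, the unused vectors are still uniform. A vector of norm less than one has fewer than $64$ coordinates above $1/8$. So all simulated queries are blind except with probability at most
$$64\,c(T+1)(N_0+cN)/d_0,$$
which is at most $1/4$ for large $d_0$.

Fix $i$. By Markov's inequality, each of the final bounds $a_0\le N_0/24$ and $a_i\le N/24$ fails with probability at most $1/8$. So with probability at least $1/2$, both bounds hold and all simulated queries are blind.

On this event, Lemma 4(c) and $N_0\ge N\ge24$ give $F^0\ge0$ and $F^i\ge0$ at every query. Lemma 4(c) also shows that the replacement by zeros does not change (9). By induction over the queries, the real and simulated runs coincide. Applying (8) to the output of client $i$,
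$$\mathbb E\|\nabla f_i(\hat x_i)\|^2\ge\frac1{512\kappa^2}, \tag{10}$$
where the expectation includes the hidden vectors.

**Rescaling.** Choose an absolute constant $\kappa_1\ge1$ such that the smoothness, gap and variance above are at most $\kappa_1$, $\kappa_1N$ and $\kappa_1c_\alpha T/N$, respectively. Set
$$N_*=\frac{\sqrt{L\Delta c_\alpha T}}{\sigma}\ge24,\qquad N=\lceil N_*\rceil\le2N_*,\qquad\varepsilon^2=\frac1{2\kappa_1^2}\sqrt{\frac{L\Delta\sigma^2}{c_\alpha T}}.$$
Replace $f_i(x)$ by $\frac{\kappa_1\varepsilon^2}Lf_i\big(\frac{Lx}{\kappa_1\varepsilon}\big)$, and scale the oracle accordingly. Gradients are multiplied by $\varepsilon$. The new losses are $L$-smooth, their gap is at most $\kappa_1^2\varepsilon^2N/L\le\Delta$, and the variance is at most $\kappa_1\varepsilon^2c_\alpha T/N\le\sigma^2$. Alignment is preserved, and the right side of (10) becomes $\varepsilon^2/(512\kappa^2)$.

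Finally, give each of the $K$ clusters an independent copy of this construction. From the viewpoint of one cluster, the other copies are part of the algorithm's randomness. The bound therefore holds in expectation for all $n$ clients. Some fixed choice of hidden vectors attains it for their average, which proves the theorem with $c_0=1/(1024\kappa^2\kappa_1^2)$. ∎
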